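# Sharp Return-Time Bounds for the Initial Transient

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how slowly a Markov chain can approach stationarity when the exponential tails of its return times are prescribed. According to a bound of Glynn, convergence is never slower than the heaviest of these tails. We show that this bound is false and find the best possible replacement. Suppose that the hitting times of a finite continuous-time chain have tail exponent at least $\theta$, and that its stationary flow is a sum of cycles of length at most $\ell$; one may always take $\ell$ to be the number of states. Then the total variation distance from stationarity at time $t$ is at most $2\exp(-(1-\cos(2\pi/\ell))\theta t)$, and only the directed cycle attains this exponent. We also obtain the optimal rate in discrete time, and the optimal Poincaré inequality implied by the returns to a single state. The last result extends to countable state spaces.

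## 1 Introduction

A steady-state simulation must be started somewhere, and one needs to know how long the starting point continues to matter. Let $X=(X(t):t\ge0)$ be an irreducible Markov chain on a set $S$ of $n\ge2$ states, with stationary distribution $\pi$. We measure the initial transient by

$$d(t)=\max_{x\in S}\max_{A\subseteq S}|\mathrm P_x(X(t)\in A)-\pi(A)|.$$

Return times are an attractive source of bounds on $d(t)$, because their tails can often be estimated without knowing $\pi$. In discrete time, let $T(y)$ be the return time to $y$, and let $\beta(y)$ be the radius of convergence of its generating function. Equivalently, $\beta(y)^{-1}$ is the spectral radius of the transition matrix with row and column $y$ deleted. Theorem 1 of Glynn [8] asserts that every aperiodic chain satisfies

$$\lim_{t\to\infty}d(t)^{1/t}\le\max_y\beta(y)^{-1}.\tag{1}$$

This is not correct. Consider the chain on a directed cycle of $\ell$ states that holds with probability $r$ and otherwise advances one step. Deleting a state leaves a triangular matrix, so $\beta(y)^{-1}=r$. Yet the chain has the eigenvalue

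$$r+(1-r)\omega,\qquad\omega=e^{2\pi i/\ell},\tag{2}$$

whose modulus is $1/\sqrt2$ when $r=1/2$ and $\ell=4$. The argument in [8] cancels a factor $\mathrm E_y\lambda^{-T(y)}-1$, which can vanish when the eigenvalue $\lambda$ is not positive.

We therefore ask what the tail exponents of the return times do guarantee. The answer is simplest in continuous time. For a chain with rate matrix $Q$, put $\tau(y)=\inf\{t\ge0:X(t)=y\}$ and

$$\theta(y)=\sup\{s:\mathrm E_xe^{s\tau(y)}<\infty\text{ for all }x\},\qquad\theta=\min_y\theta(y).$$

By Perron–Frobenius theory, $\theta(y)$ is the smallest real part of an eigenvalue of $-Q$ with row and column $y$ deleted. In particular, $\theta(y)=1-\beta(y)^{-1}$ when $Q=P-I$ for a transition matrix $P$.

One further parameter is needed. A cycle of length $k\ge2$ is a list $C=(x_1,\dots,x_k)$ of distinct states, with edges $(x_j,x_{j+1})$ and indices read modulo $k$. We say that $X$ belongs to the class $\mathcal C_\ell$ if

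$$\pi(x)Q(x,y)=\sum_Cw_C\,I((x,y)\text{ is an edge of }C),\qquad x\ne y,\tag{3}$$

for some weights $w_C\ge0$ on cycles of length at most $\ell$. This is the centering condition of Mathieu [15].

The stationary flow is a circulation, so every $n$-state chain belongs to $\mathcal C_n$. The class $\mathcal C_2$ consists of the reversible chains. A closed Jackson network with $J$ stations belongs to $\mathcal C_J$ whatever its population, since partial balance makes the flow a circulation on each set of states $\{m+e_1,\dots,m+e_J\}$.

Section 2 finds the optimal convergence rate in terms of $\theta$ and $\ell$. Section 3 gives the optimal Poincaré inequality in terms of a single $\theta(y)$. In section 4 these results are combined into bounds on $d(t)$ that hold at all times, in both continuous and discrete time. Section 5 shows that, when only the number of states is known, one exponent $\theta(y)$ guarantees asymptotically the same rate as all of them together.

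## 2 The Optimal Rate of Convergence

We work in continuous time, with $L=-Q$ and $P_t=e^{tQ}$. For complex-valued functions, put $\langle f,g\rangle=\sum_x\pi(x)f(x)\overline{g(x)}$, $\|f\|^2=\langle f,f\rangle$, and

$$\mathcal E(f)=\operatorname{Re}\langle Lf,f\rangle=\frac12\sum_{x\ne y}\pi(x)Q(x,y)|f(x)-f(y)|^2.$$

Then

$$\frac d{dt}\|P_tf\|^2=-2\mathcal E(P_tf).\tag{4}$$

The convergence rate $\alpha=-\lim t^{-1}\log d(t)$ is the smallest real part of a nonzero eigenvalue of $L$.

Fix $0<s<\theta$ and set $V_y(x)=\mathrm E_xe^{s\tau(y)}$. Conditioning on the first jump gives

$$LV_y(x)=sV_y(x),\qquad x\ne y.\tag{5}$$

Thus $(I-L/s)V_y$ vanishes off $y$. Since $\pi L=0$, its value at $y$ is $\pi V_y/\pi(y)$. It follows that $I-L/s$ has the non-negative inverse

$$K_s(x,y)=\pi(y)\,\frac{\mathrm E_xe^{s\tau(y)}}{\mathrm E_\pi e^{s\tau(y)}}.$$

Because $L1=0$ and $\pi L=0$, the matrix $K_s$ is stochastic and preserves $\pi$. Taking a subsequential limit as $s\uparrow\theta$, we find that $K=(I-L/\theta)^{-1}$ exists and has the same two properties. By Jensen's inequality, $K$ is a contraction for $\|\cdot\|$. Hence $\|g\|^2\le\|g-Lg/\theta\|^2$, which is to say

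$$2\theta\,\mathcal E(g)\le\|Lg\|^2\quad\text{for all }g.\tag{6}$$

Next suppose that $X\in\mathcal C_\ell$. By (3),

$$\langle Lg,f\rangle=\sum_Cw_C\sum_j(g(x_j)-g(x_{j+1}))\overline{f(x_j)}.$$

For a cycle of length $k$, the unitary Fourier transform turns the inner sum into $\sum_{m=1}^{k-1}z_m\hat g_m\overline{\hat f_m}$, where $z_m=1-e^{2\pi im/k}$. These numbers satisfy

$$\operatorname{Re}z_m=\sin(\pi m/k)|z_m|\ge\sin(\pi/\ell)|z_m|.$$

Applying the Cauchy–Schwarz inequality over the pairs $(C,m)$, we obtain

$$\sin(\pi/\ell)\,|\langle Lg,f\rangle|\le\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}.\tag{7}$$

If $\pi f=0$, irreducibility provides a solution of $Lg=f$. Then (6) and (7) give

$$\sin^2(\pi/\ell)\|f\|^4\le\mathcal E(f)\mathcal E(g)\le\mathcal E(f)\|f\|^2/(2\theta).$$

Consequently, for all $f$,

$$\mathcal E(f)\ge\kappa\|f-\pi f\|^2,\qquad\kappa=2\theta\sin^2(\pi/\ell)=(1-\cos(2\pi/\ell))\,\theta.\tag{8}$$

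Taking $f$ to be an eigenvector shows that $\alpha\ge\kappa$. Equality holds for the chain that moves around a directed cycle of $\ell$ states at rate $\theta$, for which $L$ has the eigenvalues $\theta(1-\omega^m)$.

Conversely, suppose that $L$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=\kappa$. Applied to its eigenvector, (6) and (7) give $2\theta\kappa\le|\lambda|^2\le2\theta\kappa$, so $|1-\lambda/\theta|=1$. Thus $K$ has an eigenvalue of modulus one other than 1. Since $K^{-1}$ is irreducible, so is $K$, and $K$ is therefore periodic.

Being invertible, $K$ maps the functions supported on each periodic class onto those supported on the preceding class. Hence $K^{-1}=I+Q/\theta$ has zero diagonal, and so is non-negative. A stochastic matrix with a non-negative inverse is a permutation matrix. By irreducibility the permutation is a single cycle, and $\alpha=\kappa$ forces its length to be $\ell$. We have proved the following result.

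**Theorem 1** *Every finite irreducible continuous-time chain in $\mathcal C_\ell$ satisfies the Poincaré inequality (8), and*

$$\alpha\ge(1-\cos(2\pi/\ell))\min_y\theta(y).$$

*Equality holds if and only if the chain moves around a directed cycle of $\ell$ states at a constant rate.*

The continuous-time analog of (1) is $\alpha\ge\theta$. It is thus valid throughout $\mathcal C_\ell$ exactly when $\ell\le4$.

Both ingredients of the argument have precedents. The sign of $K$ is Johnson's theorem [12] on inverses of $N_0$-matrices, whose eigenvalues are studied by Fallat, Johnson, Smith, and van den Driessche [6]. The eigenvalue form of (7) goes back to Dmitriev and Dynkin [5] and Kellogg and Stephens [13]. For versions involving bilinear forms, see [15] and Ohga, Ito, and Kolchinsky [17]. These ingredients give a rate, but not a bound on $d(t)$ that is free of $\pi$. For that we need a different inequality.

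## 3 A Poincaré Inequality from a Single State

The key fact is that, for $k\ge2$ and $f_1,\dots,f_k\ge0$ indexed cyclically,

$$(1-c)\Big(\sum_jf_j^2-kM(f)\Big)\le\sum_jf_j^2-\sum_jf_jf_{j+1},\tag{9}$$

where $c=\cos(\pi/k)$ and $M(f)=(f_1\cdots f_k)^{2/k}$.

To prove this, recall that the adjacency matrix of a path on $k-1$ vertices has largest eigenvalue $2c$. Hence every real vector $g$ with a zero coordinate satisfies

$$\sum_jg_jg_{j+1}\le c\sum_jg_j^2.\tag{10}$$

Inequality (9) says that

$$G(f)=\sum_jf_jf_{j+1}-c\sum_jf_j^2-(1-c)kM(f)$$

is never positive. Suppose that its maximum over non-negative Euclidean unit vectors is $\mu>0$, attained at $f$. By (10), all coordinates of $f$ are positive. Put $b=c+\mu$ and

$$F(g)=\sum_jg_jg_{j+1}-b\sum_jg_j^2.$$

By homogeneity, $f$ maximizes $F-(1-c)kM$ over the positive orthant. Therefore

$$\partial_jF(f)=\Lambda/f_j,\qquad\Lambda=2(1-c)M(f).$$

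Write $R=\sum_j1/f_j$. Summing these equations, first with weights $f_j$ and then without weights, gives

$$F(f)=k\Lambda/2,\qquad2(1-b)\sum_jf_j=\Lambda R.$$

Since $F$ is quadratic, $F(f-u\mathbf1)=F(f)-u\Lambda R+u^2k(1-b)$ for real $u$. It follows that

$$\sum_j\frac{F(f-f_j\mathbf1)}{f_j}=\frac{k\Lambda R}2-k\Lambda R+\frac{k\Lambda R}2=0.$$

But $f-f_j\mathbf1$ has a zero coordinate, so (10) gives $F(f-f_j\mathbf1)\le-\mu\sum_m(f_m-f_j)^2$. Thus $f$ is constant and $G(f)=0$. This contradiction proves (9).

Now let $X\in\mathcal C_\ell$, let $V>0$, and let $f$ be real. On a cycle $C$ of length $k$, write $f_j=|f(x_j)|$ and $V_j=V(x_j)$. The ratios $V_{j+1}/V_j$ have product one. Using (3), the arithmetic–geometric mean inequality, and (9), we get

$$\begin{aligned}\sum_x\pi(x)f(x)^2\frac{LV(x)}{V(x)}&=\sum_Cw_C\sum_jf_j^2\Big(1-\frac{V_{j+1}}{V_j}\Big)\\&\le\sum_Cw_C\Big(\sum_jf_j^2-k(f_1\cdots f_k)^{2/k}\Big)\\&\le\frac{\mathcal E(|f|)}{1-\cos(\pi/\ell)}\le\frac{\mathcal E(f)}{1-\cos(\pi/\ell)}.\end{aligned}\tag{11}$$

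Equation (5) holds for every $0<s<\theta(y)$. Apply (11) to $f-f(y)$ with $V=V_y$, and let $s\uparrow\theta(y)$. Since $\|f-f(y)\|^2=\|f-\pi f\|^2+(f(y)-\pi f)^2$, the result is

$$\mathcal E(f)\ge(1-\cos(\pi/\ell))\,\theta(y)\,\big(\|f-\pi f\|^2+(f(y)-\pi f)^2\big).\tag{12}$$

The argument also covers positive recurrent chains on a countable state space with bounded jump rates, allowing countably many cycles in (3). If $f$ is finitely supported and $f(y)=0$, then (5) shows that the sums in (11) converge absolutely for $V=V_y$. Such functions are dense in $\{f\in L^2(\pi):f(y)=0\}$, and $\mathcal E$ is continuous on $L^2(\pi)$. Hence (12) holds for all real $f\in L^2(\pi)$.

To see that the constant is optimal, take the directed cycle on $\{0,\dots,\ell-1\}$ with jump rate $\epsilon$ at 0 and rate 1 elsewhere. Then $\theta(0)=1$. Each edge carries flow $w=(\ell-1+1/\epsilon)^{-1}$, and $\pi(j)=w$ for $j\ne0$. For $f(j)=\sin(\pi j/\ell)$,

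$$\frac{\mathcal E(f)}{\|f-\pi f\|^2}=\frac{(1-\cos(\pi/\ell))\sum_jf(j)^2}{\sum_jf(j)^2-w(\sum_jf(j))^2}\to1-\cos(\pi/\ell)$$

as $\epsilon\downarrow0$. In view of (4), this establishes our second theorem.

**Theorem 2** *Let $X\in\mathcal C_\ell$ be irreducible and positive recurrent, with finite or countable state space and bounded jump rates. Then (12) holds for every state $y$ and every real $f\in L^2(\pi)$. In particular,*

$$\|P_tf-\pi f\|\le e^{-(1-\cos(\pi/\ell))\theta(y)t}\,\|f-\pi f\|,\qquad t\ge0.$$

*For each $\ell\ge2$, the constant $1-\cos(\pi/\ell)$ in this inequality is best possible.*

For reversible processes, it is well known that return-time tails and drift conditions give spectral bounds; see Baxendale [2], Bakry, Cattiaux, and Guillin [1], and Jerison [11]. This corresponds to $\ell=2$, where our constant is 1. Without reversibility, Meyn and Tweedie [16] and Baxendale [2] obtain convergence rates from further renewal data. The best rate available from those data can be as small as the cube of the tail exponent [2]. Moreover, a geometrically ergodic chain need not have any $L^2$ spectral gap; see Kontoyiannis and Meyn [14]. Theorem 2 shows that bounded cycle length restores both the gap and its linear dependence on the tail exponent.

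Inequality (9) has a geometric meaning. Consider a symmetric $2k$-gon with equally spaced normals, whose sides lie at distances $f_j$ from the origin. Its area is proportional to $\sum f_jf_{j+1}-c\sum f_j^2$. For such $f$, (9) is a case of the planar logarithmic Minkowski inequality of Böröczky, Lutwak, Yang, and Zhang [3]. The proof above is a discrete adaptation of their variational argument, which builds on Gage [7].

## 4 Explicit Bounds on the Distance from Stationarity

We return to finite $S$ and use (12) at all states simultaneously. Put $a=(1-\cos(\pi/\ell))\theta$, so that $\kappa\le4a$. For real $f$ with $\pi f=0$, (12) gives

$$\mathcal E(f)\ge a\|f\|_\infty^2.\tag{13}$$

Because $\|P_uf\|_\infty$ is non-increasing in $u$, (4) and (13) imply

$$2as\|P_sf\|_\infty^2\le2\int_0^s\mathcal E(P_uf)\,du\le\|f\|^2.$$

Choose $s=(\log2)/\kappa$, for which $2as\ge(\log2)/2>1/3$. By (4) and (8), for $t\ge s$,

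$$\|P_tf\|_\infty\le\sqrt3\,\|P_{t-s}f\|\le2\sqrt3\,e^{-\kappa t}\|f\|.\tag{14}$$

The function $f=I_A-\pi(A)$ has $\|f\|\le1/2$, so $d(t)\le\sqrt3e^{-\kappa t}$ for $t\ge s$. For $t\le s$, we have $d(t)\le1\le2e^{-\kappa t}$.

By duality, (14) also says that $\|P_t(x,\cdot)/\pi-1\|\le2\sqrt3e^{-\kappa t}$ for $t\ge s$. The time-reversed semigroup $P_t^*$ has the same form $\mathcal E$, so it obeys the same bound. We may therefore apply the Cauchy–Schwarz inequality to

$$\frac{P_t(x,y)}{\pi(y)}-1=\Big\langle\frac{P_{t/2}(x,\cdot)}\pi-1,\ \frac{P^*_{t/2}(y,\cdot)}\pi-1\Big\rangle.$$

This completes the proof of the main result.

**Theorem 3** *Let $X$ be a finite irreducible continuous-time chain in $\mathcal C_\ell$, and put $\kappa=(1-\cos(2\pi/\ell))\min_y\theta(y)$. Then*

$$d(t)\le2e^{-\kappa t}\qquad\text{for all }t\ge0,$$

*and*

$$\max_{x,y}\Big|\frac{P_t(x,y)}{\pi(y)}-1\Big|\le12e^{-\kappa t}\qquad\text{for }t\ge(\log4)/\kappa.$$

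*For each $\ell\ge2$, the exponent is best possible.*

A warm-up period of $\kappa^{-1}\log(2/\epsilon)$ therefore guarantees accuracy $\epsilon$. The second estimate also bounds the bias $|\mathrm E_xf(X(t))-\pi f|$ by $12e^{-\kappa t}\pi|f|$, with no reference to $\|f\|_\infty$. These conclusions address two reservations in [8]: that a rate need not bound the distance at a given time, and that this distance need not bound the bias.

The passage from (13) to (14) is an energy argument of Nash type; see Diaconis and Saloff-Coste [4]. From an eigenvalue bound alone, a mixing time estimate free of $\pi$ generally loses a factor growing with $n$; see Jerison [10].

We turn now to discrete time, the setting of (1). Let $P$ be an irreducible transition matrix such that $Q=P-I$ defines a chain in $\mathcal C_\ell$. Letting $r\downarrow0$ in (2) shows that some quantitative aperiodicity is needed. We assume that

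$$P(x,x)\ge h,\qquad\beta(x)^{-1}\le\rho\qquad\text{for all }x,\tag{15}$$

where $0<h\le\rho<1$, and we put

$$\gamma=\max\{|h+(1-h)\omega|,\ |\rho+(1-\rho)\omega|\}<1.\tag{16}$$

With $L=I-P$, the matrix $I-L/(1-h)$ is stochastic and preserves $\pi$, so it is a contraction. Together with (6), this gives

$$2(1-\rho)\mathcal E(g)\le\|Lg\|^2\le2(1-h)\mathcal E(g).\tag{17}$$

Let $Z$ be the inverse of $L$ on the complex functions of mean zero. Consider a point $\zeta=\langle Zf,f\rangle$ of its numerical range, where $\|f\|=1$. Applying (7) and (17) to $g=Zf$, we find that

$$\frac1{2(1-h)}\le\operatorname{Re}\zeta\le\frac1{2(1-\rho)},\qquad\sin(\pi/\ell)|\zeta|\le\operatorname{Re}\zeta.$$

These inequalities describe the convex hull of the points $[(1-r)(1-\omega^{\pm1})]^{-1}$ with $r\in\{h,\rho\}$. At those points, $1-1/\zeta=r+(1-r)\omega^{\pm1}$. The numerical range therefore lies in

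$$D=\{\zeta:|\zeta-1|\le\gamma|\zeta|\},$$

which is a closed disc not containing 0.

We use the following theorem of Okubo and Ando [18]. If the numerical range of a Hilbert space operator $Z$ lies in a closed disc $D$, then $\|\varphi(Z)\|\le2\max_D|\varphi|$ for every rational $\varphi$ without poles in $D$. Taking $\varphi(\zeta)=(1-1/\zeta)^t$ gives

$$\|P^tf\|\le2\gamma^t\|f\|\qquad\text{when }\pi f=0.\tag{18}$$

(If $\gamma=0$, then $Z=I$ and (18) is immediate. We read $0^0$ as 1.)

Now put $a=(1-\cos(\pi/\ell))(1-\rho)$. For real $f$ of mean zero, (17) and (13) give

$$\|f\|^2-\|Pf\|^2=2\mathcal E(f)-\|Lf\|^2\ge2h\mathcal E(f)\ge2ha\|f\|_\infty^2.$$

Summing this over $f,Pf,\dots,P^mf$ yields $2ha(m+1)\|P^mf\|_\infty^2\le\|f\|^2$.

Let $m\ge0$ be the largest integer with $\gamma^m\ge1/2$. Since

$$1-\gamma^2\le2\rho(1-\rho)(1-\cos(2\pi/\ell))\le8a,$$

we have $8a(m+1)\ge1-\gamma^{2m+2}>3/4$. Hence $\|P^mf\|_\infty\le4(3h)^{-1/2}\|f\|$. Combining this with (18) for $f=I_A-\pi(A)$, we obtain

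$$d(t)\le4(3h)^{-1/2}\gamma^{t-m}\le5h^{-1/2}\gamma^t,\qquad t\ge m.$$

The final bound exceeds 1 when $t<m$. Lastly, the cycles in (2) with $r=h$ and $r=\rho$ both satisfy (15), and one of them has an eigenvalue of modulus $\gamma$. We have arrived at the correct form of (1).

**Theorem 4** *Let $X$ be a finite irreducible discrete-time chain whose stationary flow is a sum of cycles of length at most $\ell$. If (15) holds and $\gamma$ is given by (16), then*

$$d(t)\le5h^{-1/2}\gamma^t,\qquad t=0,1,2,\dots.$$

*For every choice of $\ell$, $h$, and $\rho$, some such chain converges at exactly the rate $\gamma$.*

For lazy chains, where $h=1/2$, the rate is $|\rho+(1-\rho)e^{2\pi i/\ell}|$. This is at most $\rho$ exactly when $\ell\le3$. Thus (1) is valid for lazy chains with cycles of length at most three, and the example in section 1 is a smallest lazy counterexample.

## 5 Single-State Bounds for Chains of Known Size

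The exponent $\theta$ is governed by the state that is hardest to reach, so one would prefer a bound involving the most favorable $\theta(y)$. Such a bound on $d(t)$ must depend on $n$, as a long birth–death chain with drift toward $y$ shows. We therefore consider an arbitrary irreducible continuous-time chain on $n$ states. Fix $y$ and write $\tau=\tau(y)$.

For $0\le s<\theta(y)$ and $x,z\ne y$, put

$$V_s(x)=\mathrm E_xe^{s\tau},\qquad G_s(x,z)=\mathrm E_x\int_0^\tau e^{st}I(X(t)=z)\,dt.$$

Then $G_s=(L_y-sI)^{-1}$, where $L_y$ is $L$ with row and column $y$ deleted. Differentiating (5) gives $\partial_sV_s=G_sV_s$. With $p=\mathrm E_x[e^{s\tau(z)};\tau(z)<\tau]$, the strong Markov property gives $G_s(x,z)=pG_s(z,z)$ and $V_s(x)\ge pV_s(z)$. Therefore

$$\partial_s\log V_s(x)\le\operatorname{tr}G_s\le\frac{n-1}{\theta(y)-s},$$

where we used that every eigenvalue of $L_y$ has real part at least $\theta(y)$. It follows that

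$$\mathrm E_xe^{s\tau}\le(1-s/\theta(y))^{-(n-1)},\qquad H:=\max_x\mathrm E_x\tau\le\frac{n-1}{\theta(y)}.\tag{19}$$

Bounds of this kind are known for phase-type distributions; see He, Horváth, Horváth, and Telek [9].

We first bound $d(t)$. If $0\le\Phi\le1$, the integrals of $\Phi(X(\cdot))$ over $[0,r]$ and $[\tau,\tau+r]$ differ by at most $\tau$. The mean of the second integral does not depend on the initial distribution. Hence

$$\Big|\frac1r\int_0^rP_s\Phi(x)\,ds-\pi\Phi\Big|\le\frac{2H}r.\tag{20}$$

Given $0\le g\le1$, let $\Phi^+(z)$ and $\Phi^-(z)$ be the expected maximum and minimum of $g(X(\cdot))$ over $[0,r]$, starting from $z$. For $0\le s\le r$, we have $P_s\Phi^-\le P_rg\le P_s\Phi^+$. Averaging over $s$ and using (20) gives

$$P_rg(x)-P_rg(x')\le\mathrm E_\pi\Delta+4H/r,$$

where $\Delta$ is the maximum minus the minimum of $g(X(\cdot))$ over $[0,r]$.

Erase the loops from the part of the path between these two extremes. At most $n-1$ jumps remain. By the Cauchy–Schwarz inequality, $\Delta^2$ is at most $n-1$ times the sum of the squared jumps of $g(X(\cdot))$ on $[0,r]$. Thus

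$$\mathrm E_\pi\Delta^2\le2(n-1)r\,\mathcal E(g).$$

For $A\subseteq S$, (4) gives $\int_0^t\mathcal E(P_uI_A)\,du\le1/8$. We can therefore choose $g=P_uI_A$ with $u\le t$ and $\mathcal E(g)\le1/(8t)$. Put

$$\bar d(t)=\max_{x,x',A}\,(P_t(x,A)-P_t(x',A)).$$

Since the semigroup does not increase the oscillation of a function,

$$\bar d(t+r)\le\frac12\sqrt{\frac{(n-1)r}t}+\frac{4H}r.$$

The choice $r=16H$, $t=4(n-1)r$ gives $\bar d(64nH)\le1/2$. Because $\bar d$ is submultiplicative and dominates $d$,

$$d(t)\le2^{-\lfloor t/(64nH)\rfloor}.\tag{21}$$

It remains to identify the best rate for large $n$. Let $c_n$ be the infimum of $\alpha/\max_y\theta(y)$ over irreducible $n$-state chains. The directed cycle shows that $n^2c_n\le2\pi^2$. Suppose that $\liminf n^2c_n<2\pi^2$. Then there is a sequence of chains, with $n\to\infty$ and $\theta(y)=1$, for which $L$ has a nonzero eigenvalue $\lambda$ satisfying $n^2\operatorname{Re}\lambda\le c<2\pi^2$.

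By (7), $|\lambda|\le\operatorname{Re}\lambda/\sin(\pi/n)$. Conjugating and passing to a subsequence, we may assume that

$$n\lambda\to ib,\qquad0\le b<2\pi.$$

Let $Lu=\lambda u$. As in [8], we stop the martingale $e^{\lambda t}u(X(t))$ at $\tau$. Once $\operatorname{Re}\lambda<1$, dominated convergence gives $u(x)=u(y)\mathrm E_xe^{\lambda\tau}$. We may therefore normalize so that $u(y)=1$.

By (19), for any choice of initial distributions, $\limsup\mathrm Ee^{v\tau/n}\le e^v$ for every $v>0$. Thus $\tau/n$ is tight, each of its weak limit points is supported on $[0,1]$, and the variables $e^{\lambda\tau}$ are uniformly integrable for large $n$.

If $b=0$, it follows that $0=\pi u=\mathrm E_\pi e^{\lambda\tau}\to1$, a contradiction. If $b>0$, choose $\delta>0$ with $b(1+\delta)<2\pi$, and let $\nu=P_{\delta n}(y,\cdot)$. The identity $\nu u=e^{-\lambda\delta n}$ reads

$$1=\mathrm E_\nu e^{\lambda(\delta n+\tau)}.$$

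A subsequential limit gives $1=\mathrm Ee^{ib(\delta+W)}$ for a random variable $W$ in $[0,1]$. This is impossible, since $0<b(\delta+W)<2\pi$. Together with (19) and (21), this proves our last result.

**Theorem 5** *For every irreducible continuous-time chain on $n$ states and every state $y$,*

$$d(t)\le2^{-\lfloor\theta(y)t/(64n^2)\rfloor},\qquad t\ge0.$$

*The largest constant $c_n$ such that all these chains satisfy $\alpha\ge c_n\max_y\theta(y)$ obeys $c_n\sim2\pi^2/n^2$ as $n\to\infty$.*

Since $1-\cos(2\pi/n)\sim2\pi^2/n^2$, the minimum in Theorem 1 with $\ell=n$ can be replaced by a maximum at the cost of a factor tending to one. Estimate (21) complements the results of Oliveira [19] and Peres and Sousi [20], where hitting times control the mixing of a nonreversible chain after averaging over time. Here no averaging is needed, and the directed cycle shows that the extra factor $n$ cannot be avoided.

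Some constants remain open. We have not optimized the prefactors in Theorems 3 and 4. For fixed $n$, Theorem 2 and the directed cycle place $c_n$ between $1-\cos(\pi/n)$ and $1-\cos(2\pi/n)$, but we have not determined its exact value.
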